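# An O(log h / log log h)-Approximation for Non-Uniform Buy-at-Bulk Network Design with Edge Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-uniform multicommodity buy-at-bulk network design in undirected graphs with costs on the edges. For an instance with $h$ pairs, Chekuri, Hajiaghayi, Kortsarz and Salavatipour (FOCS '06) gave the first poly-logarithmic approximation. Gholami and Hajiaghayi recently reached $O(\log h)$ and showed that the natural LP relaxation has integrality gap $\Omega(\log h)$. We go below this barrier. We give a deterministic polynomial time algorithm with ratio $O(\log h/\log\log h)$ against the integral optimum, for arbitrary demands. We obtain the same ratio for priority Steiner forest with edge costs. For length-constrained Steiner forest with edge costs, we obtain a bicriteria approximation that loses this factor in both cost and length.

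## 1 Introduction

Network capacity tends to be cheaper per unit when it is bought in large amounts. Buy-at-bulk network design models this by giving each edge $e$ of an undirected graph $G=(V,E)$ on $n$ vertices a monotone sub-additive cost function $f_e$. There are $h$ pairs $s_1t_1,\dots,s_ht_h$ with demands $d_i>0$. We must route the demands so as to minimize $\sum_e f_e(x_e)$, where $x_e$ is the flow on $e$. The problem is *non-uniform* because the functions on different edges may be unrelated.

At the loss of a factor $2+\epsilon$, the problem reduces to the following *two-cost* form [7], which we use throughout. Each edge has a cost $c_e\ge0$ and a length $\ell_e\ge 0$, and all data are rational. We seek $F\subseteq E$ minimizing

$$c(F)+\sum_{i=1}^h d_i\,\ell_F(s_i,t_i),$$

where $\ell_F$ is the shortest path distance in $(V,F)$. As in [7], we call this problem MC-BB, and its single-source case SS-BB.

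The main theorem of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [7] is an $O(\min\{\log^3h\log D,\ \log^5h\log\log h\})$-approximation for MC-BB, where $D$ is the total demand. The best previous ratio we know of is $O(\log h)$, due to Gholami and Hajiaghayi [13]. We prove the following.

**Theorem 1.1** *There is a deterministic polynomial time $O(\log h/\log\log h)$-approximation algorithm for MC-BB in undirected graphs with edge costs and arbitrary demands.*

This guarantee cannot hold against the natural LP, whose gap is $\Omega(\log h)$ even for SS-BB with edge costs [13]. It also cannot extend to vertex costs unless P = NP, since that model contains Set Cover.

The main component is an algorithm for prescribed length bounds. It either meets the bounds approximately or tells us which of them to doubt.

**Theorem 1.2** *There is a deterministic polynomial time algorithm that takes an undirected graph with edge costs and lengths, $h$ pairs, a budget $Z>0$ and bounds $L_1,\dots,L_h>0$, and returns one of the following.*

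*(a) A set $F\subseteq E$ with $c(F)=O(\frac{\log h}{\log\log h})Z$ and $\ell_F(s_i,t_i)=O(\frac{\log h}{\log\log h})L_i$ for every $i$.*

*(b) A probability distribution $u$ on the pairs such that, for every $E^*\subseteq E$ with $c(E^*)\le Z$, the pairs with $\ell_{E^*}(s_i,t_i)>L_i$ have probability at least $1/4$.*

Two other problems benefit. In *length-constrained Steiner forest* we seek a cheapest $F$ with $\ell_F(s_i,t_i)\le L_i$ for given positive bounds. In *priority Steiner forest*, edges and pairs have integer grades, and each pair must be connected by edges whose grade is at most its own.

**Corollary 1.3** *In undirected graphs with edge costs, length-constrained Steiner forest has a bicriteria approximation that loses $O(\log h/\log\log h)$ in the cost and in each length bound. Priority Steiner forest has an $O(\log h/\log\log h)$-approximation. Both algorithms are deterministic and run in polynomial time.*

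**Related Work:** Charikar and Karagiozova [6] gave the first non-trivial ratio for MC-BB, namely $\exp(O(\sqrt{\log h\log\log h}))$ for unit demands. The junction trees of [7] led to $O(\log^4h)$ in the journal version [8], and to $O(\log^3 n)$ for polynomially bounded demands [15]. Chekuri and Jain [9] gave a poly-logarithmic LP rounding. The $O(\log h)$ bound of [13] allows vertex costs, and also covers both problems of Corollary 1.3. Logarithmic ratios were known much earlier for SS-BB [16] and for uniform cost functions [4, 12]. Andrews [2] proved that MC-BB is hard to approximate within $\log^{1/2-\epsilon}n$ unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}(n)})$.

We borrow several ideas.

- Packing centers at geometric cost scales goes back to Berman and Coulston [5]. It is done in order of length bound in [13].
- Our Lemma 4.2 plays the part of the spanner theorem of [13], with smaller stretch and larger cost. Like that theorem, it combines ball growing [3] with merging across length scales (see also [17]).
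- The search in Lemma 4.1 is the recursive greedy algorithm of Chekuri and Pál [10], with a depth-weighted objective.
- Telescoping the growth of balls is familiar from [12]. Hajiaghayi and Yun [14] use it to describe walks succinctly, for a purpose close to ours.
- The jump between bridges in Claim 3.4 is a standard device for near-additive spanners [11].

### 1.1 Overview of Algorithmic Ideas

Let $C$ be the cost budget. We use $J=O(\log h/\log\log h)$ cost scales $R_j$, whose ratio $b$ is a small power of $\log h$. At scale $j$, a packing argument gives $O(C/R_j)$ centers such that each terminal is near a center or near its mate. Routing through the centers gives short paths, but it costs a factor $b^4$ more than their total weight, which is $O(JC)$. So spreading out the scales gains nothing by itself.

Our plan is to spend $O(JC)$ first, on edges that serve many scales at once. Afterwards a set of centers lighter by a factor $b^4$ will suffice. We call these *anchors*.

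There are two purchases. The first links nearby centers on a sparse sample of the scales. This makes an optimal path almost free wherever it passes many centers of smaller scales. Our structure lemma shows that nearly every center still needed afterwards is close to a path of the optimum that has large cost and, for this center, small length per unit of cost. Moreover, one family of such paths works for many consecutive scales.

The second purchase imitates these unknown paths. A recursive greedy search at scale $k$ recovers a $1/d$ share of the centers of scale $k-d$, for all $d$ in a long range simultaneously. The harmonic series diverges, so spending $O(C)$ at every scale leaves only a $1/\mathrm{polylog}(h)$ share of the centers. The search takes polynomial time because balls cannot grow quickly at many scales.

**Organization:** Section 2 fixes notation. Section 3 proves the structure lemma. Section 4 shows how to cover centers at many scales and how to route through anchors. Section 5 gives the algorithm and proves the results above. Section 6 lists open questions.

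## 2 Preliminaries

Until the proof of Theorem 1.1 we work in the setting of Theorem 1.2. Logarithms are in base 2. By duplicating pairs we may assume that $h$ exceeds any fixed constant. Put

$$b=\lfloor(\log h)^{1/100}\rfloor,\qquad M=b^4,\qquad S=M^4,\qquad T=M^{11}.$$

Let $J$ be the least multiple of $T$ with $b^{J-2}\ge h$. Then $J=O(\log h/\log\log h)$, $J\le b^{101}$ and $b^J\le h^2$.

The *levels* are $0,\dots,J-1$. We partition them into *bands* of $S$ consecutive levels, and also into *windows* of $T$ consecutive levels. With $|E|$ the number of input edges, let

$$R_j=|E|\,b^{j+M}\quad(j\ge -M),\qquad C=R_{J-2}.$$

Every $R_j$ we use is a polynomially bounded integer, and $hR_0\le C$.

**Normalization.** Add $\min_iL_i/|E|$ to every length. Then replace each $L_i$ by the least power of two that is at least $2L_i$. Now all lengths are positive, and a pair that met its old bound in a subgraph meets its new bound there.

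Next delete the edges of cost more than $Z$. Replace every other edge $e$ by a path of $\lfloor c_eC/(2Z)\rfloor+1$ edges that share its length equally. A set of cost at most $Z$ becomes a set of at most $C$ edges. Conversely, a set $F$ of new edges yields original edges of cost at most $2Z|F|/C$ with the same distances between terminals. From now on $G$ is this subdivided graph, and we count edges instead of cost.

We treat the $2h$ ends of pairs as distinct *terminals*. A terminal $t$ has a mate $\bar t$ and a bound $L_t$. For the analysis, fix any set $E^*$ of at most $C$ edges. Call $t$ *honest* if $\ell_{E^*}(t,\bar t)\le L_t$. For honest $t$, let $Q_t$ be a shortest path from $t$ to $\bar t$ in $E^*$. We break ties by one infinitesimal perturbation of the lengths, so any two of these paths intersect in a subpath or not at all.

It suffices to return either $O(JC)$ edges giving distances $O(J)L_i$, or a distribution that puts probability at least $1/4$ on dishonest terminals. The algorithm never uses $E^*$.

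**Balls and nets.** For an edge set $F$, let $B_j(t,a;F)$ be the set of vertices reachable from $t$ by a walk that has length at most $aL_t$ and uses edges outside $F$ at most $aR_j$ times. These balls, and the corresponding walks, can be computed by dynamic programming. We often use the fact that

$$y\in B_j(t,a;F)\ \text{ and }\ L_y\le L_t\quad\Longrightarrow\quad B_j(y,a';F)\subseteq B_j(t,a+a';F).$$

The set $\mathrm{Net}(j,a,F)$ is built by scanning the terminals in nondecreasing order of bound. We select $t$ if $B_j(t,a;F)$ does not contain $\bar t$ and is disjoint from the balls of all terminals selected earlier. Thus, whenever $\bar t\notin B_j(t,a;F)$, some selected $x$ has $L_x\le L_t$ and $x\in B_j(t,2a;F)$.

Let $N_j=\mathrm{Net}(j,1,\emptyset)$, and call its members *sites*. A terminal $t$ is *$j$-active* if $\bar t\notin B_j(t,1;\emptyset)$. In that case $\bar t$ is also $j$-active, and we fix a site $x_j(t)\in N_j\cap B_j(t,2;\emptyset)$.

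**Proposition 2.1** *At most $C/R_j$ members of $N_j$ are honest.*

**Proof.** If $t\in N_j$ is honest, then $Q_t$ has more than $R_j$ edges. Its first $R_j$ edges lie inside $B_j(t,1;\emptyset)$, and these balls are disjoint. □

If some $|N_j|$ exceeds $2C/R_j$, we can return the uniform distribution on $N_j$. So we assume

$$|N_j|\le 2C/R_j\quad\text{for every level } j. \tag{1}$$

In particular $N_{J-1}=\emptyset$.

## 3 A structure lemma

We first describe the edges to be bought. A *sample* consists of $M$ levels from every window, drawn uniformly and independently with replacement. There are $T^{MJ/T}\le2^J$ samples, so they can be enumerated.

Let $i$ be a sampled level and $x\in N_i$. For each other $x'\in N_i$, find a shortest walk from $x$ to $x'$ among those with at most $2M^4R_i$ edges, if there is one. The $M^6$ sites with the shortest such walks, or all of them if there are fewer, are the *neighbors* of $x$ at level $i$. Let $F_1$ be the union of the walks to neighbors, over all $i$ and $x$. By (1),

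$$|F_1|\le (MJ/T)\cdot 4M^{10}C=4JC.$$

Let $N'_j=\mathrm{Net}(j,17,F_1)$. For $t\in N'_j$ we call $(t,j)$ a *candidate* of weight $R_j$. Such a $t$ is $j$-active and its ball contains $x_j(t)$, so $|N'_j|\le|N_j|$. The candidates therefore have total weight at most $2JC$.

In this section we abbreviate $B_j(t,a;F_1)$ to $B_j(t,a)$.

**Lemma 3.1** *For each band, with first level $g$ and $R^*=R_{g+2S}$, there is a family of at most $2C/R^*$ paths, called its blocks, each having between $1$ and $R^*$ edges, such that the following holds. For a block $Y$, let $\rho_Y$ be the least power of two that is at least $\ell(Y)/R^*$. Call a candidate $(t,j)$ attached if $B_j(t,16)$ contains a vertex of a block $Y$ of the band of $j$ with $\rho_YM^2R_j\le L_t$. Then, for a random sample, the honest candidates that are not attached have expected total weight at most $9JC/M$.*

Powers of two may have negative exponents. We prove the lemma through several claims.

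### 3.1 The blocks

Nothing in this subsection depends on the sample.

Fix a level $j$ and a site $x\in N_j$. Scan the honest $j$-active terminals $t$ with $x_j(t)=x$ in nondecreasing order of bound. Make $t$ a *$j$-witness* if fewer than $M$ witnesses have been chosen for $x$ and none of them, $y$, has $x_j(\bar y)=x_j(\bar t)$.

For each $j$-witness $y$, take the first $MR_j$ edges of $Q_y$, or all of $Q_y$ if it has fewer. Cut this path into at most $M$ *chunks* of at most $R_j$ edges. These chunks have level $j$ and *label* $L_y$. Chunks of different witnesses or levels count as different objects. Level $j$ has at most $M^2|N_j|$ chunks.

Initially all chunks are *uncrowded*. Repeat the following as long as possible. Take a path $W$ in $G$ with at most $R_j$ edges that meets at least $M^3$ uncrowded chunks of level $j$ with label at least $\ell(W)$. Declare these chunks *crowded*, and call one vertex of $W$ a *$j$-hub*.

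There are at most $|N_j|/M$ $j$-hubs. Every vertex of a crowded level-$j$ chunk with label $L$ reaches a $j$-hub by a walk with at most $2R_j$ edges and length at most $2L$.

**Claim 3.2** *For the band with first level $g$, the edges of the uncrowded chunks of levels at least $g+3S$ can be partitioned into at most $2C/R^*$ paths of at most $R^*$ edges, so that each of these chunks is a union of parts.*

**Proof.** We consider only the chunks named in the claim. Put $R'=R_{g+3S}$. Let $\pi$ count the ordered pairs $(A,A')$ of intersecting chunks in which the label of $A'$ is at least that of $A$, allowing $A=A'$.

A chunk $A$ of level $j$ splits into at most $R_j/R'$ paths of at most $R'$ edges. The crowding process has stopped, so each of these paths meets fewer than $M^3$ possible chunks $A'$ of any one level. Hence

$$\pi\le\sum_j\frac{2M^2C}{R_j}\cdot\frac{R_j}{R'}\cdot JM^3\le\frac{2J^2M^5C}{R'}.$$

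Call two edges equivalent if they lie in exactly the same chunks. Each class lies within a chunk, so its components are paths, which we call segments. Two chunks intersect in a subpath. So a chunk that meets $k$ others consists of at most $1+2k$ segments. Summing over chunks gives at most $4\pi$ segments, and $4\pi\le C/R^*$ because $b^S\ge8J^2M^5$.

Cut each segment into as few paths of at most $R^*$ edges as possible. The segments are edge-disjoint and lie in $E^*$, so this gives at most $C/R^*+4\pi$ paths. □

These paths are the blocks of the band. An edge is *fast for $(t,j)$* if it lies in a block $Y$ of the band of $j$ with $\rho_YM^2R_j\le L_t$.

The *stem* of a $j$-witness $y$ is the longest prefix of $Q_y$ whose edges all lie in uncrowded level-$j$ chunks of $y$ and are not fast for $(y,j)$. Let $E_j\subseteq E^*$ be the union of the stems of the $j$-witnesses.

### 3.2 Shortcutting a stem

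Level $i$ *helps* level $j$ if $i$ is sampled, lies in the window of $j$, and satisfies $i\le j-3S$. At most $M$ levels help $j$. An edge of $E_j$ is *$j$-exposed* if it lies in no $E_i$ with $i$ helping $j$.

**Claim 3.3** *The expected number of pairs $(e,j)$ with $e$ being $j$-exposed is at most $2JC/M$.*

**Proof.** Fix $e\in E^*$ and a window. Let $j_1<j_2<\cdots$ be the levels $j$ of the window with $e\in E_j$. If $e$ is $j_{3S+k}$-exposed, then none of $j_1,\dots,j_k$ is sampled. This has probability $(1-k/T)^M$. So the expected number of levels of the window at which $e$ is exposed is at most

$$3S+\sum_{k=1}^T(1-k/T)^M\le 3S+T/M\le 2T/M.$$

Sum over the edges of $E^*$ and the $J/T$ windows. □

**Claim 3.4** *Let $P$ be a prefix of the stem of a $j$-witness $y$, with all its vertices in $B_j(y,9)$. There is a walk from $y$ to the last vertex of $P$ that has length at most $8L_y$ and uses edges outside $F_1$ at most*

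$$\#\{j\text{-exposed edges of }P\}+R_j+\frac2{M^2}\sum_{i\text{ helps }j}R_i\,|N_i\cap B_j(y,12)|$$

*times.*

**Proof.** *Ramps.* Let $i$ help $j$, and let $e$ be an edge of $P$ in $E_i$. Then $e$ is on the stem of an $i$-witness $y'$. Each end of $e$ is joined to the site $x_i(y')$ by a walk through $y'$ with at most $2MR_i$ edges and length at most $3L_{y'}$. We call this walk a *ramp*.

Since $j\ge i+3S$, Claim 3.2 shows that $e$ lies in a block $Y\subseteq Q_y$ of the band of $i$. Let $R^*$ refer to that band. The edge $e$ is not fast for $(y',i)$, so $L_{y'}<\rho_YM^2R_i$. Hence the ramp has length at most

$$6\,\ell(Y)M^2R_i/R^*. \tag{2}$$

*Bridges.* For each helping level $i$, cut $P$ into *$i$-cells* of $M^4R_i$ edges, the last possibly shorter. Scan $P$ from $y$. On reaching an edge $e$ that lies in $E_i$ for some helping $i$, choose such an $i$, and let $e'$ be the last edge of $E_i$ in the $i$-cell of $e$. The subpath from $e$ to $e'$ is a *bridge* of level $i$. Resume the scan after $e'$.

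Bridges are edge-disjoint, each $i$-cell contains at most one bridge of level $i$, and every edge of $P$ outside the bridges is $j$-exposed. Give each bridge $\beta$ two ramps. One goes from its first vertex to a site $x_\beta$, and the other from its last vertex to a site $x'_\beta$.

A block $Y$ of the band of $i$ shares edges with at most $2R^*/(M^4R_i)$ $i$-cells. By (2), the level-$i$ ramps that arise from $Y$ have total length at most $24\ell(Y)/M^2$. The blocks of one band are edge-disjoint, and those involved lie in $Q_y$. So all ramps together have length at most $M\cdot24L_y/M^2\le L_y$.

Since $P$ has at most $MR_j$ edges, the number of edges in the ramps of level $i$ is at most

$$\Big(\frac{MR_j}{M^4R_i}+1\Big)\cdot4MR_i\le \frac{R_j}M.$$

So all ramps together have at most $R_j$ edges.

A level-$i$ bridge $\beta$ and its ramps form a walk $W_\beta$ from $x_\beta$ to $x'_\beta$ with at most $2M^4R_i$ edges. Let $\lambda_\beta$ be its length. Then $\sum_\beta\lambda_\beta\le2L_y$.

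Call $\beta$ *linked* if $x'_\beta$ is $x_\beta$ or one of its neighbors at level $i$. In that case $F_1$ joins the two sites with length at most $\lambda_\beta$. If $\beta$ is not linked, then $x_\beta$ has exactly $M^6$ neighbors, and $F_1$ joins it to each of them with length at most $\lambda_\beta$. These neighbors lie in $B_j(y,12)$.

*The walk.* Follow $P$ outside the bridges. On reaching a bridge $\beta$, take the ramp to $x_\beta$.

- If $\beta$ is linked, go to $x'_\beta$ in $F_1$ and return to $P$ by the other ramp.
- Otherwise, let $\gamma$ be the last unlinked bridge of the same level such that $x_\gamma$ and $x_\beta$ have a common neighbor. Possibly $\gamma=\beta$. Go to $x_\gamma$ in $F_1$ through that neighbor, follow $W_\gamma$ to $x'_\gamma$, and return to $P$ at the end of $\gamma$. Call this a *jump from $\beta$*.

The walk has length at most $L_y+L_y+3\sum_\beta\lambda_\beta\le8L_y$. Its edges outside $F_1$ are exposed edges, ramp edges, and at most $2M^4R_i$ edges for each jump of level $i$. By the choice of $\gamma$, the bridges from which level-$i$ jumps start have pairwise disjoint sets of neighbors. So there are at most $|N_i\cap B_j(y,12)|/M^6$ such jumps. □

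### 3.3 Proof of Lemma 3.1

Call a candidate $(t,j)$ *heavy* if its ball $U=B_j(t,17)$ satisfies at least one of the following.

1. $U$ contains $M$ sites of $N_j$.
2. $U$ contains a $j$-hub.
3. $U$ contains both ends of $MR_j$ edges of $E^*$.
4. $U$ contains both ends of $R_j$ edges that are $j$-exposed.
5. $\sum_{i\text{ helps }j}R_i|N_i\cap U|\ge M^2R_j$.

The balls of the candidates of level $j$ are disjoint. By (1), the candidates of level $j$ satisfying conditions 1, 2, 3 and 5 have weight at most $2C/M$, $2C/M$, $C/M$ and $2C/M$, respectively. Those satisfying condition 4 have weight at most the number of $j$-exposed edges. By Claim 3.3, the heavy candidates have expected total weight at most $9JC/M$.

It remains to show that an honest candidate $(t,j)$ is heavy or attached. Suppose it is neither. Let $y$ be any $j$-witness with $x_j(y)=x_j(t)$ and $L_y\le L_t$. Then $y\in B_j(t,4)$, so $B_j(y,12)\subseteq U$.

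We show by induction that the stem of $y$ lies in $B_j(y,9)$. Suppose that a prefix does. Conditions 4 and 5 fail, so Claim 3.4 gives a walk to the end of this prefix with length at most $8L_y$ and at most $4R_j$ edges outside $F_1$. The next edge of the stem has length at most $L_y$, so the next vertex is also in $B_j(y,9)$.

The whole stem therefore lies in $B_j(t,13)$. Consider why it ends.

- It does not have $MR_j$ edges, because condition 3 fails.
- Its next edge is not in a crowded chunk of $y$, because then $B_j(t,15)$ would contain a $j$-hub.
- Its next edge is not fast for $(y,j)$, because it would be fast for $(t,j)$, and $(t,j)$ would be attached.

So the stem is all of $Q_y$, and $x_j(\bar y)\in B_j(t,15)$.

By the rule for choosing witnesses, one of two cases holds. Either some such $y$ has $x_j(\bar y)=x_j(\bar t)$, or there are $M$ such witnesses with distinct sites $x_j(\bar y)$. In the first case $\bar t\in B_j(t,17)$, contrary to $t\in N'_j$. In the second case condition 1 holds. Both are contradictions. □

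## 4 Two algorithmic lemmas

### 4.1 A lemma for covering groups at many scales

The first lemma concerns an unweighted undirected graph $\Gamma$ with $N$ vertices. A *group* is a vertex set, possibly empty, together with a level. A group $x$ of level $j$ has weight $w(x)=R_j$.

**Lemma 4.1** *Fix a band with first level $g$, let $R^*=R_{g+2S}$, and let $m\ge0$ be an integer. Let $X$ be a family of groups with levels in the band, such that any two groups of the same level $j$ are at distance more than $R_j$. In time polynomial in $N$, $|X|$, $m$, $R^*$ and $h$ we can compute*

- *for each $k$ with $g\le k<g+2S$, at most $2mR^*/R_k$ walks of order $k$, each with at most $6R_k$ edges, and*
- *for each $x\in X$, a multiple $\delta(x)\in[0,1]$ of $1/(M+1)$,*

*with the following properties.*

*(i) If $x$ has level $j$ and $\delta(x)<1$, then $x$ is within distance $9R_j$ of a walk whose order is in $[j+8,j+M]$.*

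*(ii) For any $m$ walks of at most $R^*$ vertices each, counted with multiplicity, the family $X^*$ of groups they meet satisfies*

$$\sum_{x\in X^*}\delta(x)w(x)\le\frac12\sum_{x\in X}\delta(x)w(x)+\frac{8w(X)}M+3bM^2mR^*.$$

The algorithm has one round for each $k$, in increasing order. We first describe a round. Put $r=R_{k-M}$, and let $\Gamma(v,a)$ be the ball of radius $a$ around $v$.

Call $v$ *$k$-regular* if

$$|\Gamma(v,R_{k+1})|\le N^{1/(bM)}\,|\Gamma(v,r)|.$$

Let $K$ be a maximal set of $k$-regular vertices with pairwise distances more than $2r$. For $z\in K$, let $K(z)=K\cap\Gamma(z,2R_k)$.

The balls $\Gamma(v,r)$ with $v\in K(z)$ are disjoint and lie in $\Gamma(z,3R_k)$. Moreover $\Gamma(z,3R_k)\subseteq\Gamma(v,R_{k+1})$ for each such $v$. Regularity then gives $|K(z)|\le N^{1/(bM)}$.

For every ordered pair of vertices of $K(z)$, possibly equal, fix a shortest path between them. Put in $K^+(z)$ the vertices of this path whose distance from its start is a multiple of $r$. Then $K(z)\subseteq K^+(z)$ and

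$$|K^+(z)|\le N^{2/(bM)}(4b^M+1). \tag{3}$$

A *trace of height $\eta$*, for $0\le\eta\le M$, is a sequence $z_0,\dots,z_{b^\eta}$ in one set $K^+(z)$ with consecutive distances at most $6r$. A trace of height $M$ expands to a walk with at most $6R_k$ edges.

A group $x$ of level $j$ is *eligible* in this round if $8\le k-j\le M$. Its *rank* is $\nu(x)=M-(k-j)$, so that $R_j=b^{\nu(x)}r$. A trace of height $\eta$ *serves* an eligible group $x$ if $\nu(x)<\eta$ and some $z_a$, with $a$ a multiple of $b^{\nu(x)}$, is within distance $9R_j$ of $x$.

For a family $A$ of eligible groups and a trace $\tau$ of height $\eta$, let $A[\tau]$ be the groups of $A$ that $\tau$ serves, and put

$$\mathrm{val}(\tau,A)=\sum_{x\in A[\tau]}(\eta-\nu(x))\,w(x).$$

We will prove Lemma 4.1 after stating the second lemma and establishing two claims.

### 4.2 A lemma for routing through anchors

The second lemma concerns the graph $G$.

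**Lemma 4.2** *Suppose we are given an edge set $F_0$ and sets of terminals $A_0,\dots,A_{J-1}$, called anchors, with $A_{J-1}=\emptyset$. Suppose that for every terminal $t$ and level $j$, the ball $B_j(t,84;F_0)$ contains $\bar t$ or a member of $A_j$. Then in polynomial time we can find $F\supseteq F_0$ with*

$$|F\setminus F_0|=O\Big(C+M\sum_j|A_j|R_j\Big)\qquad\text{and}\qquad\ell_F(s_i,t_i)=O(J)L_i\ \text{ for all } i.$$

### 4.3 Proof of Lemma 4.1

**Claim 4.3** *Given $A$, we can find in time $(Nh|X|)^{O(1)}$ a trace $\tau$ of height $M$ with $\mathrm{val}(\tau,A)\ge w(A[\tau^*])$ for every trace $\tau^*$ of height $M$, provided a trace exists.*

**Proof.** Fix $z$. We define a procedure $\mathrm{RG}(u,v,\eta,A)$ that returns a trace of height $\eta$ from $u$ to $v$ in $K^+(z)$, if one exists. For $\eta=0$ it tests whether $u$ and $v$ are within distance $6r$.

For $\eta>0$ it tries every sequence $u=u_0,u_1,\dots,u_b=v$ in $K^+(z)$. For $s=1,\dots,b$ it computes

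$$\tau_s=\mathrm{RG}(u_{s-1},u_s,\eta-1,A_s),$$

where $A_s$ consists of the groups of $A$ not served by $\tau_1,\dots,\tau_{s-1}$. If all these calls succeed, it concatenates the results. It returns the concatenation of largest value.

We show by induction that the returned value is at least $w(A[\tau^*])$ for every trace $\tau^*$ with the same height and ends. For $\eta=0$ nothing is served. For $\eta>0$, split $\tau^*$ into $b$ traces $\tau^*_s$ of height $\eta-1$. Let $\tau$ be the concatenation computed for their ends.

A group of rank $\eta-1$ is served by $\tau$ exactly when it is served by $\tau^*$. A group of smaller rank is served by a trace exactly when it is served by one of its $b$ parts. Since $A_s\supseteq A\setminus A[\tau]$,

$$
\begin{aligned}
\mathrm{val}(\tau,A)&=w(A[\tau])+\sum_s\mathrm{val}(\tau_s,A_s)\\
&\ge w(A[\tau])+\sum_s w(A[\tau_s^*]\setminus A[\tau])\ \ge\ w(A[\tau^*]).
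\end{aligned}
$$

By (3), a call of height $M$ generates $O\big((b|K^+(z)|^b)^M\big)=N^2b^{O(bM^2)}$ calls. This is polynomial because $bM^2\log b\le\log h$. We try all $z,u,v$ and keep the best trace. □

Let $m_k=mR^*/R_k$. In round $k$ we apply Claim 4.3 $2m_k$ times. Each time, $A$ is the family of eligible groups not served by any trace chosen so far, in this or an earlier round. The chosen traces give the walks of order $k$.

If a group $x$ of level $j$ is first served in round $k$, put $d(x)=k-j$. If it is never served, put $d(x)=M+1$. Let $\delta(x)=d(x)/(M+1)$. Property (i) is immediate.

For (ii), pad each of the $m$ given walks to exactly $R^*$ positions by repeating its last vertex. For each $j$, cut the walks into *$j$-intervals* of $R_j$ consecutive positions. These partitions are nested.

Assign to each $x\in X^*$ of level $j$ a $j$-interval that meets it. Groups of the same level receive different intervals, because they are more than $R_j$ apart. Call $x$ *good* if its interval contains a vertex that is $k$-regular for all $k\in[j,j+M]$.

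**Claim 4.4** *The groups of $X^*$ that are not good have weight at most $3bM^2mR^*$. In each round $k$, there are at most $m_k$ traces of height $M$ that together serve all good eligible groups.*

**Proof.** If $v$ fails to be $k$-regular for some $k\in[j,j+M]$, then

$$|\Gamma(v,R_{j+M+1})|\,/\,|\Gamma(v,R_{j-M})|>N^{1/(bM)}.$$

The product of these ratios over all levels $j$ telescopes to at most $N^{2M+1}$. So a given $v$ fails for at most $3bM^2$ levels $j$. A group of level $j$ that is not good owns $R_j$ positions, all of which fail for $j$. There are $mR^*$ positions in total, which proves the first statement.

For the second, we build a trace for each of the $m_k$ $k$-intervals that contains a $k$-regular vertex. Cut the interval into $b^M$ parts of $r$ positions, numbered from $0$. If part $a$ contains a $k$-regular vertex, choose $z_a\in K$ within distance $2r$ of that vertex. All chosen vertices lie in $K(z)$, where $z$ is the first of them.

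Two successive chosen vertices $z_a,z_{a'}$ are at distance at most $(a'-a+1)r+4r\le6(a'-a)r$. Fill in the indices between them by moving along their fixed shortest path in steps of $6r$, waiting at $z_{a'}$ once it is reached. Fill in the initial and final indices by repetition. This gives a trace of height $M$.

Let $x$ be a good eligible group of level $j$ whose interval lies in this $k$-interval. Some part $a$ inside the interval of $x$ contains a $k$-regular vertex, so $z_a$ is within $R_j+2r\le3R_j$ of $x$. Rounding $a$ down to a multiple of $b^{\nu(x)}$ moves the point by at most $6rb^{\nu(x)}=6R_j$. So the trace serves $x$. □

Let $X_k$ be the family of good groups that are eligible in round $k$ and still unserved at its end. If $X_k\neq\emptyset$, then by Claims 4.3 and 4.4 each of the $2m_k$ traces chosen in the round has value at least $w(X_k)/m_k$.

A group $x$ contributes $d(x)w(x)$ to the value of the first chosen trace that serves it, and nothing to the others. A good group $x$ belongs to $X_k$ for exactly $d(x)-8$ values of $k$. Summing over the rounds gives

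$$\sum_{x\in X}d(x)w(x)\ \ge\ 2\sum_k w(X_k)\ =\ 2\sum_{x\text{ good}}(d(x)-8)\,w(x).$$

Divide by $2(M+1)$ and add the groups that are not good. This proves (ii) and Lemma 4.1. □

### 4.4 Proof of Lemma 4.2

We regard $F_0$ as already bought. Whenever $\bar t\notin B_j(t,84;F_0)$, fix an anchor $a_j(t)\in A_j$ in this ball.

**Claim 4.5** *Let $p<q$ be levels, and let $\mathcal U$ be a set of terminals $t$ for which $a_p(t),\dots,a_q(t)$ are defined. By buying $O(b^3)\sum_{j=p}^q|A_j|R_j$ edges, we can join $a_p(t)$ to $a_q(t)$ with length $O(J)L_t$ for every $t\in\mathcal U$.*

**Proof.** Let $\kappa$ be a large constant. The bounds are powers of two. So $\mathcal U$ splits into $O(\log J)=O(b)$ classes, in each of which distinct bounds differ by a factor at least $\kappa J$. We treat each class separately, buying $O(b^2)\sum_{j=p}^q|A_j|R_j$ edges for it.

Create a *node* of level $j$ and weight $R_j$ for each member of $A_j$, for $p\le j\le q$. Nodes of level $q$ are *top nodes*. Initially all nodes are alive. Each node $v$ has a live representative $\phi(v)$ of at least its own level, initially $v$ itself.

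There is one round for each bound $L$ in the class, in increasing order. We maintain that, when the round for $L$ starts, the bought edges join each $v$ to $\phi(v)$ with length at most $L$.

For a terminal $t$ with $L_t=L$, let $V(t)=\{\phi(a_j(t)):p\le j\le q\}$ and $\mathrm{top}(t)=\phi(a_q(t))$. A node of $V(t)$ of level $k$ can be reached from $t$ by a walk of length $O(L)$ with $O(R_k)$ unbought edges. For a set $\mathcal K$ of terminals, let $V(\mathcal K)$ be the union of their sets $V(t)$.

Call two terminals of the round adjacent if their sets $V(t)$ intersect. We process each component of this graph separately. Let $\omega$ be the total weight of the nodes of the component.

*Clustering.* Pick an unclustered terminal as a root. Let $\mathcal K_r$ be its ball of radius $r$ in the graph induced by the unclustered terminals. Take the least $r\geq 0$ such that $V(\mathcal K_{r+1})$ weighs at most $b$ times as much as $V(\mathcal K_r)$. Make $\mathcal K_{r+1}$ a cluster, and repeat.

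Each $V(t)$ has weight between $R_q$ and $JR_q$, so $r\le\log_b(2hJ)=O(J)$. The inner sets $V(\mathcal K_r)$ of different clusters are disjoint. Hence the weights of the sets $V(\mathcal K)$, summed over all clusters $\mathcal K$, total at most $b\omega$.

*Linking.* Fix a breadth-first tree of each cluster $\mathcal K$. For each $v\in V(\mathcal K)$ we buy one walk of length $O(L)$.

- If $v$ has level $k<q$, choose $t\in\mathcal K$ with $v\in V(t)$. Join $v$ through $t$ to $\phi(a_{k+1}(t))$. This takes $O(R_{k+1})=O(bR_k)$ new edges.
- If $v$ is a top node, choose $t\in\mathcal K$ of least depth with $v\in V(t)$. Let $t'$ be the parent of $t$, or $t$ itself if it is the root. Unless $v=\mathrm{top}(t')$, join $v$ to $\mathrm{top}(t')$ through $t$, a common node of $V(t)$ and $V(t')$, and $t'$. This takes $O(R_q)$ new edges.

A walk of the first kind raises the level. A walk of the second kind lowers the least depth or ends at the top node of the root. So all nodes of $V(\mathcal K)$ are now within distance $O(J)L$ of each other. This gives the required connection for every terminal of the cluster. The component has bought $O(b^2\omega)$ edges.

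*Merging.* Suppose that the component has a single top node. Then all its terminals are adjacent, there is one cluster, and no walk of the second kind is bought. We kill all its other nodes. The number of edges bought is $O(b)$ times the weight killed.

Otherwise, form a graph on the top nodes of the component. Two of them are adjacent if they belong to clusters, possibly the same one, whose node sets intersect. This graph is connected, and adjacent nodes are at distance $O(J)L$ in the bought edges. Two-color a spanning tree, keep the smaller color class alive, and kill all other nodes of the component. The weight killed is at least $\omega/2$.

In both cases every killed node is within $O(J)L$ of a surviving top node. We redirect $\phi$ accordingly, which restores the invariant if $\kappa$ is large enough. Each round buys $O(b^2)$ times the weight it kills, and a node is killed at most once. □

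We now prove the lemma. For pair $i$, let $j_i$ be the least level $j$ with $t_i\in B_j(s_i,84;F_0)$. It exists because $A_{J-1}=\emptyset$. If $j_i=0$, buy a walk witnessing this. Otherwise both ends $t$ of the pair have anchors $a_0(t),\dots,a_q(t)$, where $q=j_i-1$, and we buy a walk from $t$ to $a_0(t)$. These purchases total $O(hR_0)=O(C)$ edges.

To join $a_0(t)$ to $a_q(t)$, put $q_s=b^s\lfloor q/b^s\rfloor$ for $0\le s\le101$. Then $q_0=q$ and $q_{101}=0$. For each $s\le100$ and each interval with distinct ends that occurs as $[q_{s+1},q_s]$, apply Claim 4.5 to the terminals for which it occurs.

For fixed $s$, a level lies in at most $b$ such intervals: it determines $q_{s+1}$ and leaves $b$ choices for $q_s$. So we buy $O(b^4)\sum_j|A_j|R_j$ edges. Each $t$ reaches $a_q(t)$ with length $O(J)L_t$, using at most $101$ intervals.

Finally, for each $q$ form a graph on $A_q$ with an edge $a_q(s_i)a_q(t_i)$ of weight $L_i$ for every pair with $j_i=q+1$. Such an edge is realized in $G$ by a walk of length $O(L_i)$ with $O(R_{q+1})$ new edges.

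By Althöfer et al. [1], every weighted graph on $n'$ vertices has a subgraph with $O(n'^{\,1+1/J})$ edges that preserves distances within a factor $2J-1$, and it can be found in polynomial time. Since $|A_q|\le2h\le b^J$, the subgraph here has $O(b|A_q|)$ edges. We buy their walks, using $O(b^2)|A_q|R_q$ edges of $G$.

Every pair is now connected with length $O(J)L_i$. As $M=b^4$, the lemma follows. □

## 5 Approximation Algorithm for MC-BB

### 5.1 The approximation algorithm

We first turn the blocks of Lemma 3.1 into walks in an unweighted graph. Fix a band and its value $R^*$. Let $\ell_{\min}$ and $\ell_{\max}$ be the least and greatest edge lengths in $G$.

For each power of two $\rho\in[\ell_{\min}/R^*,\,2\ell_{\max}]$, form $G_\rho$ from $G$ by replacing each edge $e$ with a path of $\lceil\ell_e/\rho\rceil$ edges. If this number exceeds $R^*$, delete $e$ instead. Let $\Gamma$ be the disjoint union of these graphs. It has polynomial size. A path with $a$ edges in $G_\rho$ between copies of vertices of $G$ corresponds to a path in $G$ with at most $a$ edges and length at most $\rho a$.

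The *group* of a candidate $(t,j)$ of the band has level $j$. It consists of the copies of $B_j(t,16;F_1)$ in all $G_\rho$ with $\rho M^2R_j\le L_t$. Two groups of level $j$ are at distance more than $R_j$, since otherwise the balls $B_j(\cdot,17;F_1)$ of their candidates would intersect. So Lemma 4.1 applies.

**Procedure Route-or-Refute**

1. Normalize the instance and compute the nets $N_j$. If (1) fails for some $j$, return the uniform distribution on $N_j$.
2. **For** every sample $I$ **do**
   - (a) Compute $F_1$ and the candidates.
   - (b) For each band, apply Lemma 4.1 to $\Gamma$ and the groups of its candidates, with $m=\lfloor4C/R^*\rfloor$. Write $\delta_I(t,j)$ for the number it assigns to the group of $(t,j)$.
   - (c) Let $\Delta(I)=\sum_{(t,j)}\delta_I(t,j)R_j$, summed over all candidates.
   - (d) If $\Delta(I)\le104JC/M$, construct anchors as in Lemma 5.1 below, apply Lemma 4.2, and return the resulting edge set.
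3. Return the distribution in which terminal $t$ has probability proportional to $\sum_I\sum_j\delta_I(t,j)R_j$. Here $\delta_I(t,j)=0$ if $(t,j)$ is not a candidate for $I$.

### 5.2 Analysis of the algorithm

**Lemma 5.1** *If $\Delta(I)\le104JC/M$, then in polynomial time we can construct $F_0$ and anchors satisfying the hypothesis of Lemma 4.2, with $|F_0|=O(JC)$ and $\sum_j|A_j|R_j=O(JC/M)$.*

**Proof.** Let $F_0$ consist of $F_1$ and every edge of $G$ whose subdivision is used, even in part, by a walk computed in step 2(b). The walks of one band have at most $2S\cdot12mR^*\le96SC$ edges. So $|F_0|\le100JC$.

Fix a level $j$. Put in $A_j$ every $t\in N'_j$ with $\delta_I(t,j)=1$. These anchors, over all levels, have weight at most $\Delta(I)$.

Next take the walks of the band of $j$ with orders in $[j+8,j+M]$. Cut them into *portions* of at most $R_{j+8}=M^2R_j$ edges. The number of portions is at most

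$$\frac{12M\,mR^*}{M^2R_j}\le \frac{48C}{MR_j}.$$

For each portion, consider the candidates of level $j$ whose groups are within $9R_j$ of it. If there are any, add one of least bound to $A_j$. The total weight of the anchors is at most $152JC/M$. Also $A_{J-1}\subseteq N'_{J-1}=\emptyset$.

Suppose that $t\in N'_j$ is not an anchor. By Lemma 4.1(i), its group is within $9R_j$ of a portion in some $G_\rho$, and thus $\rho M^2R_j\le L_t$. Let $t'$ be the anchor chosen for that portion, so $L_{t'}\le L_t$.

The two groups are joined in $G_\rho$ by a path with at most $2M^2R_j$ edges, at most $18R_j$ of them off the portion. The corresponding path in $G$ has length at most $2L_t$ and at most $18R_j$ edges outside $F_0$. Hence $t'\in B_j(t,50;F_0)$.

Finally, for any terminal $t$, the ball $B_j(t,34;F_1)$ contains $\bar t$ or a member of $N'_j$ with bound at most $L_t$. So $B_j(t,84;F_0)$ contains $\bar t$ or an anchor in $A_j$. □

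**Lemma 5.2** *If step 3 is reached, its distribution puts probability at least $1/4$ on dishonest terminals.*

**Proof.** Let $\Delta^*(I)$ be the part of $\Delta(I)$ contributed by honest candidates.

A block $Y$ survives in $G_{\rho_Y}$, because $\ell(Y)/\rho_Y\le R^*$. Its copy there has fewer than $2R^*$ edges, so its vertices are covered by two walks of at most $R^*$ vertices. The blocks of a band thus give at most $m$ such walks. These walks meet the group of every attached candidate of the band.

Apply Lemma 4.1(ii) to each of the $J/S$ bands. The attached candidates contribute to $\Delta(I)$ at most

$$\frac{\Delta(I)}2+\frac{8\cdot2JC}M+\frac JS\cdot12bM^2C\ \le\ \frac{\Delta(I)}2+\frac{17JC}M.$$

Now average over the samples and use Lemma 3.1 for the other honest candidates:

$$\mathbb E[\Delta^*(I)]\le\tfrac12\,\mathbb E[\Delta(I)]+26JC/M.$$

Step 3 is reached only if $\Delta(I)>104JC/M$ for every $I$. In that case the right side is at most $\frac34\mathbb E[\Delta(I)]$. □

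**Proof of Theorem 1.2.** The procedure is deterministic and runs in polynomial time. If it returns an edge set, Lemmas 5.1 and 4.2 show that the set has $O(JC)$ edges and gives distances $O(J)L_i$. Undoing the normalization gives outcome (a).

Otherwise, give each pair the total probability of its terminals. Proposition 2.1 and Lemma 5.2 hold for every choice of $E^*$, so this is outcome (b). □

**Proof of Theorem 1.1.** We assume that the instance is feasible. We can test whether $\mathrm{OPT}=0$ by looking at the edges with $c_e=\ell_e=0$. Otherwise we try polynomially many powers of two as the budget $Z$, one of which satisfies $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$.

For each $Z$, start with $a_i=1$ for all pairs, and write $A=\sum_ia_i$. Call the algorithm of Theorem 1.2 with the bounds

$$L_i=\frac{16Za_i}{A\,d_i}.$$

If it returns $F$, stop. Since $\sum_id_iL_i=16Z$, the total cost of $F$ is $O(J)Z$. If it returns a distribution $u$, add $u_i$ to each $a_i$ and call it again. We allow $h^2$ calls for each $Z$, and output the best solution found.

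The entries of $u$ are ratios of integers bounded by a fixed polynomial in $|E|$ and $h$. So all numbers keep polynomial bit length.

It remains to show that some call succeeds when $Z\ge\mathrm{OPT}$. Let $E^*$ be an optimum solution and put $y_i=d_i\ell_{E^*}(s_i,t_i)/Z$, so that $\sum_iy_i\le1$. The potential $\Psi=\sum_iy_i\ln a_i$ starts at $0$ and is always at most $\ln A$.

In a failed call, the pairs with $y_i>16a_i/A$ have $u$-probability at least $1/4$. Since $u_i\le1\le a_i$, the potential increases by

$$\sum_iy_i\ln\Big(1+\frac{u_i}{a_i}\Big)\ \ge\ \sum_i\frac{y_iu_i}{2a_i}\ \ge\ \frac2A,$$

while $A$ increases by $1$. Initially $A=h$, so after any number of failures we have $2\ln(A/h)\le\Psi\le\ln A$. This forces $A\le h^2$. Hence there are at most $h^2-h$ failures. □

**Proof of Corollary 1.3.** Consider a feasible length-constrained instance. If the edges of cost zero form a solution, return them. Otherwise run the algorithm of Theorem 1.2 for each power of two $Z$ between the least positive cost and $2c(E)$, and keep the cheapest edge set returned. Outcome (b) is impossible once $Z$ is at least the optimum.

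For priorities, renumber the grades as $1,2,\dots$. Let $\alpha$ be the length factor of the bicriteria algorithm, and choose an integer $\Lambda>\alpha n$. Give an edge of grade $p$ the length $\Lambda^p$, and a pair of grade $p$ the bound $n\Lambda^p$. Every feasible priority solution meets these bounds. Conversely, a path of length at most $\alpha n\Lambda^p$ uses no edge of grade above $p$. □

## 6 Discussion and Future Work

We have not optimized the constants. The parameters make the improvement purely asymptotic, and a simpler algorithm with the same ratio would be welcome.

Edge costs enter at the first step, where subdivision lets us charge disjoint balls to disjoint parts of the optimum. An expensive vertex cannot be divided in this way. Together with the Set Cover hardness for vertex costs, Theorem 1.1 shows that the two models have different orders of approximability in $h$, unless P = NP.

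We prove no lower bound, and a gap remains between Theorem 1.1 and the hardness result of [2]. Our paths are longer than their bounds by a factor $O(\log h/\log\log h)$ for two reasons: the number of levels, and the stretch of the spanners on the anchors. A better ratio along these lines would have to reduce both. It would also be interesting to find a polynomial size relaxation whose integrality gap matches Theorem 1.1.

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9:81–100, 1993.

[2] M. Andrews. Hardness of buy-at-bulk network design. *Proc. of IEEE FOCS*, 115–124, 2004.

[3] B. Awerbuch. Complexity of network synchronization. *JACM*, 32(4):804–823, 1985.

[4] B. Awerbuch and Y. Azar. Buy-at-bulk network design. *Proc. of IEEE FOCS*, 542–547, 1997.

[5] P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. *Proc. of ACM STOC*, 1997.

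[6] M. Charikar and A. Karagiozova. On non-uniform multicommodity buy-at-bulk network design. *Proc. of ACM STOC*, 176–182, 2005.

[7] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz and M. R. Salavatipour. Approximation algorithms for non-uniform buy-at-bulk network design. *Proc. of IEEE FOCS*, 2006.

[8] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz and M. R. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. on Computing*, 39(5), 2010.

[9] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725, 2024.

[10] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *Proc. of IEEE FOCS*, 2005.

[11] M. Elkin and D. Peleg. $(1+\epsilon,\beta)$-spanner constructions for general graphs. *SIAM J. on Computing*, 33(3), 2004.

[12] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 69:485–497, 2004.

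[13] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[14] M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.

[15] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. *Theoretical Computer Science*, 412, 2011.

[16] A. Meyerson, K. Munagala and S. Plotkin. Cost-distance: two metric network design. *Proc. of IEEE FOCS*, 2000.

[17] G. L. Miller, R. Peng, A. Vladu and S. C. Xu. Improved parallel algorithms for spanners and hopsets. *Proc. of ACM SPAA*, 2015.
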